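# LINE SEARCH WITHOUT SMOOTHING FOR ABSOLUTE VALUE EQUATIONS: NEWTON VERSUS LEVENBERG-MARQUARDT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study line searches on the nonsmooth residual of the absolute value equation (AVE) $Ax-|x|=b$ when all singular values of $A$ exceed 1. For the standard AVE, we prove that the damped Newton method with Goldstein line search converges from every initial point. No smoothing, no change of direction and no assumption on the limit point is needed. The same holds for every strongly monotone $C^1$ complementarity problem on the orthant. With Armijo line search, the method solves the standard AVE in finitely many steps for almost every $b$. It does so for every $b$ when $\sigma_{\min}(A)$ exceeds an explicit threshold, which is sharp for the usual parameters. For a single second-order cone, the Goldstein result holds whenever the initial residual is at most $\|b\|$, but convergence can fail for a product of three cones. In contrast, the Levenberg-Marquardt method of Miao, Yao, Yang and Chen, with a small initial smoothing parameter, can converge to a non-solution from an open set of initial points. This disproves their convergence theorem, which we recover under a stronger bound on $\sigma_{\min}(A)$.

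2020 *Mathematics Subject Classification.* Primary: 90C33, 65K10; Secondary: 49M15.

*Key words and phrases.* Absolute value equations, second-order cone, damped Newton method, Levenberg-Marquardt algorithm, line search.

## 1. Introduction.

Let $\mathcal K\subset\mathbb R^n$ be a Cartesian product of second-order cones, and let $|x|$ be the associated absolute value. This paper concerns the equation

$$F(x):=Ax-|x|-b=0. \tag{1}$$

We call (1) the SOCAVE, and the standard AVE when $\mathcal K=\mathbb R^n_+$. If $\sigma_{\min}(A)>1$, it has a unique solution $x^*$, because $x\mapsto A^{-1}(|x|+b)$ is a contraction. A survey of the subject is given in [12].

The generalized Newton method [14] is known to converge for the standard AVE when $\sigma_{\min}(A)>3$, see [2, 8]. For the equivalent complementarity problem it is called the Newton-min method, and in general it can cycle [3]. The obvious remedy is a line search on $\Psi=\frac12\|F\|^2$, proposed in 1990 by Pang [17] and by Harker and Pang [11]. The difficulty is that $\Psi$ has kinks, near which the step sizes may tend to zero. Pang's theorem therefore assumes that $\Psi$ is strongly Fréchet differentiable at the unknown accumulation point, and later analyses such as [10, 18] keep assumptions of this kind. To avoid them, researchers have changed the direction [7, 9], replaced the line by a path [19], or smoothed the equation [4, 15].

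Miao, Yao, Yang and Chen [16], following [13], proposed a Levenberg-Marquardt (LM) method with Armijo line search. Its smoothing parameter is multiplied by the step size, so the smoothing disappears quickly when steps are short. Theorem 3.2 of [16] asserts global convergence whenever $\sigma_{\min}(A)>1$. This raises the question of whether that condition alone keeps a line search from stalling at the kinks. We show that the answer depends on the search direction and on the cone.

Let $\beta\in(0,1)$ be the backtracking factor and $\sigma\in(0,\frac12)$ the sufficient decrease constant, and put

$$s_*(\beta,\sigma):=\sqrt{\frac{2(1-\sigma)}{1+\beta-2\sigma}}. \tag{2}$$

Our results are as follows, with $\sigma_{\min}(A)>1$ assumed for (1).

- The damped Newton method with Goldstein line search converges from every initial point for the standard AVE, and for every strongly monotone $C^1$ complementarity problem on the orthant. For a single second-order cone it converges whenever $\|F(x_0)\|\le\|b\|$ (Corollary 3.3). For a product of three cones it can fail (Example 5.2).
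- With Armijo line search and any fixed initial point, it solves the standard AVE in finitely many steps for almost every $b$ (Theorem 3.5). It does so for every $b$ if $\sigma_{\min}(A)>s_*(\beta,\sigma)$. This threshold is sharp when $\beta\ge\frac14$ or $\sigma\le\frac13$ (Example 5.1).
- The LM method of [16] can fail on an open set of initial points, for any line search parameters and every small enough initial smoothing parameter (Theorem 4.1). Its infinite sequences do converge to $x^*$ if $\sigma_{\min}(A)>s_*(0,\sigma)$ (Theorem 4.2).

To our knowledge, the first result is the first global convergence theorem for Pang's direction and merit function on these classes with no hypothesis on the generated sequence. It rests on a variance inequality (Theorem 3.1), which shows that on a monotone problem over the orthant the Newton directions cannot zigzag or spiral into a kink.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $t_+=\max\{t,0\}$, and $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$. Section 2 collects background material. Sections 3 and 4 treat the Newton and LM methods. Section 5 gives examples that delimit the results.

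## 2. Preliminaries.

We write $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}$, where $\mathcal K^1=\mathbb R_+$ and $\mathcal K^m=\{(z_1,z_2)\in\mathbb R\times\mathbb R^{m-1}:\|z_2\|\le z_1\}$. A block of dimension at least two has the spectral decomposition

$$z=\lambda_1u^{(1)}+\lambda_2u^{(2)},\qquad \lambda_i=z_1+(-1)^i\|z_2\|,\qquad u^{(i)}=\tfrac12\big(1,(-1)^i\omega\big),$$

where $\omega=z_2/\|z_2\|$, or any unit vector if $z_2=0$. Its absolute value is $|z|=|\lambda_1|u^{(1)}+|\lambda_2|u^{(2)}$.

We have $|z|=2\Pi_{\mathcal K}(z)-z$. This map is nonexpansive, positively homogeneous, directionally differentiable and strongly semismooth [5]. Where no spectral value vanishes it is smooth, and its Jacobian $D(z)$ is symmetric with $\|D(z)\|\le1$ and $D(z)z=|z|$. On one block, $D(z)=\pm I$ in the interior of $\pm\mathcal K^m$. For $|z_1|<\|z_2\|$,

$$|z|=(\|z_2\|,\,z_1\omega),\qquad D(z)d=\Big(\omega^Td_2,\ d_1\omega+\frac{z_1}{\|z_2\|}(I-\omega\omega^T)d_2\Big). \tag{3}$$

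We call $z$ an *apex point* if it has a zero block of dimension at least three. For $\mathcal K=\mathbb R^n_+$ there are no apex points.

**Lemma 2.1.** *If $\bar z$ is not an apex point, then near $\bar z$*

$$|z|=\varphi(z)+\sum_{i}|\ell_i(z)|\,\nu_i(z), \tag{4}$$

*where the sum is finite, $\varphi,\ell_i,\nu_i$ are smooth, and the $\ell_i$ are scalar with $\ell_i(\bar z)=0$. The vectors $\bar\nu_i:=\nu_i(\bar z)=\nabla\ell_i(\bar z)$ are orthonormal. The matrix $\bar D:=\varphi'(\bar z)$ is symmetric, $\|\bar D\|\le1$, and $\bar D\bar\nu_i=0$.*

*Proof.* It suffices to treat one block. Dimension one is trivial, and $\mathcal K^2$ is a rotation of $\mathbb R^2_+$. In higher dimension, take $\varphi=|\cdot|$ if no spectral value vanishes. Otherwise exactly one spectral value $\lambda_i$ vanishes and $\bar z_2\ne0$. Take $\ell=\lambda_i/\sqrt2$, $\nu=\sqrt2u^{(i)}$ and $\varphi=\pm(z-\ell\nu)$, with the sign of the other spectral value. Then $\bar D=\pm(I-\bar\nu\bar\nu^T)$. □

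We shall work with the more general equation

$$F(x):=P(x)-|Z(x)|=0, \tag{5}$$

where $P,Z:\mathbb R^n\to\mathbb R^n$ are $C^1$, under the condition

$$\|P'(x)d\|\ge s\,\|Z'(x)d\|\qquad\text{for all }d\in\mathbb R^n. \tag{6}$$

For (1), condition (6) holds with $s=\sigma_{\min}(A)$. The complementarity problem

$$x\in\mathcal K,\qquad f(x)\in\mathcal K,\qquad x^Tf(x)=0 \tag{7}$$

is equivalent to (5) with $P(x)=x+f(x)$ and $Z(x)=x-f(x)$. On the orthant this gives $F=2\min\{x,f(x)\}$. For (7), condition (6) with $s=1$ says that $d^Tf'(x)d\ge0$.

**Lemma 2.2.** *Consider (1) with $\sigma_{\min}(A)>1$, or (7) with $f$ strongly monotone and $C^1$. Then the level sets of $\|F\|$ are compact, and the equation $F'(x;d)=-F(x)$ has a unique solution $d$ for each $x$. On each level set, $d$ is bounded and (6) holds for some $s>1$.*

*Proof.* For (1), $\|F(x)\|\ge(\sigma_{\min}(A)-1)\|x-x^*\|$. For (7), put $w=F(x)/2$. Then $x-w=\Pi_{\mathcal K}(x-f(x))$ is orthogonal to $f(x)-w$. If $m$ is the modulus of strong monotonicity, then

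$$m\|x-w\|^2\le(x-w)^T(f(x)-f(w))=(x-w)^T(w-f(w)).$$

So $x$ is bounded when $w$ is.

In both cases $\|Z'(x)d\|<\|P'(x)d\|$ for $d\ne0$. Since directional derivatives of $|\cdot|$ are nonexpansive, the equation for $d$ is a fixed point equation for a contraction in the variable $P'(x)d$. Its solution satisfies $\|P'(x)d\|-\|Z'(x)d\|\le\|F(x)\|$. Compactness gives the remaining claims. □

**Lemma 2.3.** *Let $s>1$ and $\|a\|\ge s\max\{\|u\|,\|u'\|\}$. Then*

$$(a-u)^T(a-u')\ge c(s)\|a-u\|^2,\qquad c(s):=\frac12-\frac1{2(s^2-1)}.$$

*Proof.* Put $t=\|a-u\|$ and $m=\max\{\|u\|,\|u'\|\}$. The left side equals $\frac12(t^2+\|a\|^2-\|u\|^2)-(a-u)^Tu'$, which is at least $\frac12t^2+\frac12(s^2-1)m^2-tm$. Now minimize over $m$. □

A direct calculation shows that, for $s>1$ and $\beta\in[0,1)$,

$$\beta+(1-\beta)c(s)-\sigma\quad\text{has the same sign as}\quad s-s_*(\beta,\sigma). \tag{8}$$

## 3. Damped Newton method.

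The direction below is that of Pang [17], and the merit function is $\Psi=\frac12\|F\|^2$.

**Algorithm 3.1.** [Damped Newton algorithm]

**Step 0:** *Choose $x_0\in\mathbb R^n$, $\sigma\in(0,\frac12)$, $\beta\in(0,1)$, and one of the rules* (G), (A). *Set $k:=0$.*

**Step 1:** *If $F(x_k)=0$, stop.*

**Step 2:** *Find $d_k$ such that*

$$F'(x_k;d_k)=-F(x_k). \tag{9}$$

**Step 3:** *Let $q_k(\alpha):=\dfrac{\Psi(x_k)-\Psi(x_k+\alpha d_k)}{2\alpha\Psi(x_k)}$, and select $\alpha_k$ by the chosen rule.*

- (G) *Goldstein: any $\alpha_k\in(0,1]$ with $\sigma\le q_k(\alpha_k)\le1-\sigma$.*
- (A) *Armijo: the largest $\alpha_k\in\{1,\beta,\beta^2,\dots\}$ with $q_k(\alpha_k)\ge\sigma$.*

**Step 4:** *Set $x_{k+1}:=x_k+\alpha_kd_k$ and $k:=k+1$, and return to Step 1.*

Both rules are well defined, because $q_k$ is continuous, $q_k(0+)=1$ and $q_k(1)\le\frac12$. Away from the kinks, (9) is one linear system. Rule (G) admits an interval of step sizes, so for (1) the iterates can be kept off the kinks if $x_0$ is.

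The following theorem is the key to our analysis. It involves no line search.

**Theorem 3.1.** *Consider (5). Let $x_{k+1}=x_k+\alpha_kd_k$, where the $d_k$ are bounded and satisfy (9), $\alpha_k>0$, and $\sum\alpha_k<\infty$. Let $\bar x=\lim x_k$. Suppose that (6) holds at $\bar x$ with $s=1$ and that $Z(\bar x)$ is not an apex point. Then the errors $e_j:=F(x_{j+1})-(1-\alpha_j)F(x_j)$ satisfy*

$$\sum_{j\ge k}\|e_j\|=o\Big(\sum_{j\ge k}\alpha_j\Big)\qquad(k\to\infty).$$

*Proof.* Apply Lemma 2.1 at $Z(\bar x)$. For large $j$, put

$$\delta_j=Z'(\bar x)d_j,\qquad \delta_{ji}=\bar\nu_i^T\delta_j,\qquad y_{ji}=\ell_i(Z(x_j)).$$

The directional derivative of $|\ell_i\circ Z|$ at $x_j$ along $d_j$ is $\varepsilon_{ji}\nabla(\ell_i\circ Z)(x_j)^Td_j$, for a sign $\varepsilon_{ji}\in\{\pm1\}$ with $\varepsilon_{ji}y_{ji}=|y_{ji}|$. Since $y_{ji}\to0$, formulas (4) and (9) give

$$P'(\bar x)d_j+F(\bar x)=g_j+o(1),\qquad g_j:=\bar D\delta_j+\sum_i\varepsilon_{ji}\delta_{ji}\bar\nu_i. \tag{10}$$

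We measure the overshoot across the $i$th kink by

$$r_{ji}:=\big(|y_{j+1,i}|-\varepsilon_{ji}y_{j+1,i}\big)/\alpha_j\ \ge0.$$

Then

$$y_{j+1,i}-y_{ji}=\alpha_j(\delta_{ji}+o(1)),\qquad |y_{j+1,i}|-|y_{ji}|=\alpha_j(\varepsilon_{ji}\delta_{ji}+r_{ji}+o(1)). \tag{11}$$

In particular, $r_{ji}$ is bounded. Expanding $F(x_{j+1})-F(x_j)$ by (4), and using (10) and (11), we obtain

$$e_j=-\alpha_j\Big(\sum_ir_{ji}\bar\nu_i+o(1)\Big). \tag{12}$$

Let $\tau_k=\sum_{j\ge k}\alpha_j$. For a bounded sequence $a=(a_j)$, define its tail mean and tail variance by

$$\mathsf E_ka=\frac1{\tau_k}\sum_{j\ge k}\alpha_ja_j,\qquad \mathsf V_k(a)=\mathsf E_k\|a-\mathsf E_ka\|^2.$$

By (12), it suffices to prove that $\mathsf E_kr_{\cdot i}\to0$ for each $i$. We do so by estimating $\mathsf V_k(g)$ in two ways.

First, $F(\bar x)$ does not depend on $j$. Hence (10), and (6) applied to $d_j-\mathsf E_kd$, give

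$$\mathsf V_k(g)=\mathsf V_k\big(P'(\bar x)d\big)+o(1)\ge\mathsf V_k(\delta)+o(1). \tag{13}$$

Second, split $g_j$ and $\delta_j$ along the $\bar\nu_i$ and their orthogonal complement. On the complement, $\bar D$ does not increase the variance. Along $\bar\nu_i$, the sequences $\varepsilon_{ji}\delta_{ji}$ and $\delta_{ji}$ have the same second moment. Therefore

$$\mathsf V_k(g)-\mathsf V_k(\delta)\le\sum_i\Big[\big(\mathsf E_k\delta_{\cdot i}\big)^2-\big(\mathsf E_k(\varepsilon_{\cdot i}\delta_{\cdot i})\big)^2\Big].$$

Summing (11) over $j\ge k$ yields

$$\mathsf E_k\delta_{\cdot i}=-\frac{y_{ki}}{\tau_k}+o(1),\qquad \mathsf E_k(\varepsilon_{\cdot i}\delta_{\cdot i})=-\frac{|y_{ki}|}{\tau_k}-\mathsf E_kr_{\cdot i}+o(1).$$

All these terms are bounded, and $\mathsf E_kr_{\cdot i}\ge0$. It follows that

$$\mathsf V_k(g)-\mathsf V_k(\delta)\le-\sum_i(\mathsf E_kr_{\cdot i})^2+o(1).$$

Together with (13), this gives $\mathsf E_kr_{\cdot i}\to0$. □

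**Theorem 3.2.** *Suppose that Algorithm 3.1, applied to (5), generates an infinite sequence with bounded directions $d_k$. Suppose that (6) holds on $\{x:\Psi(x)\le\Psi(x_0)\}$, with $s=1$ for rule* (G)*, or with some $s>s_*(\beta,\sigma)$ for rule* (A)*. Then either $F(x_k)\to0$, or $x_k$ converges to a point $\bar x$ such that $Z(\bar x)$ is an apex point.*

*Proof.* Both rules give $\Psi(x_{k+1})\le(1-2\sigma\alpha_k)\Psi(x_k)$. If $F(x_k)\not\to0$, then $\sum\alpha_k<\infty$, so $x_k\to\bar x$ with $F(\bar x)\ne0$. Suppose that $Z(\bar x)$ is not an apex point. By Theorem 3.1, along some subsequence,

$$F(x_{k+1})=(1-\alpha_k)F(x_k)+o(\alpha_k). \tag{14}$$

Along it $q_k(\alpha_k)\to1$, which contradicts rule (G).

Under rule (A), the step $\alpha_k'=\alpha_k/\beta$ was rejected for all large $k$. Put $a_k=P'(x_k)d_k$. By (9), $-F(x_k)=a_k-u_k$ with $\|u_k\|\le\|Z'(x_k)d_k\|$. Since $|\cdot|$ is nonexpansive,

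$$F(x_k+\alpha_k'd_k)-F(x_{k+1})=(\alpha_k'-\alpha_k)(a_k-u_k')+o(\alpha_k)$$

with $\|u_k'\|\le\|Z'(x_k)d_k\|$. By (14) and Lemma 2.3, $q_k(\alpha'_k)\ge\beta+(1-\beta)c(s)+o(1)$ along the subsequence. By (8) this eventually exceeds $\sigma$, a contradiction. □

**Corollary 3.3.** *Algorithm 3.1 with rule* (G) *reaches or converges to the unique solution in each of the following cases:*

**(a)** *the standard AVE with $\sigma_{\min}(A)>1$, from every $x_0$;*

**(b)** *problem (7) with $\mathcal K=\mathbb R^n_+$ and $f$ strongly monotone and $C^1$, from every $x_0$;*

**(c)** *the SOCAVE with $\mathcal K=\mathcal K^n$ and $\sigma_{\min}(A)>1$, from every $x_0$ with $\|F(x_0)\|\le\|b\|$, for example $x_0=A^{-1}b$.*

*The same is true for rule* (A)*, provided that $\sigma_{\min}(A)>s_*(\beta,\sigma)$ in* (a) *and* (c)*, and that $\beta$ is close enough to 1, depending on $f$, $x_0$ and $\sigma$, in* (b)*. If the unit step is taken whenever it is admissible, the convergence is finite in* (a) *and quadratic in* (c)*.*

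*Proof.* Combine Lemma 2.2 and Theorem 3.2, noting that $s_*(\beta,\sigma)\to1$ as $\beta\to1$. There are no apex points in (a) and (b). In (c), the only possible one is $0$, and it cannot be the limit because $\|F(x_1)\|<\|b\|=\|F(0)\|$. Hence $F(x_k)\to0$, and the bounded sequence $x_k$ converges to the unique solution. Also $\|F(A^{-1}b)\|=\|A^{-1}b\|\le\|b\|$.

The local rate is standard [18]. Strong semismoothness gives $\|x_k+d_k-x^*\|=O(\|x_k-x^*\|^2)$, so $q_k(1)\to\frac12$ and the unit step is eventually admissible. For the standard AVE, (9) reads

$$x_k+d_k=(A-D_k)^{-1}b \tag{15}$$

for a diagonal matrix $D_k$ with entries $\varepsilon_{ki}=\pm1$ and $D_kx_k=|x_k|$. Near $x^*$ we have $D_kx^*=|x^*|$, so $x_k+d_k=x^*$. □

Next we show that, below the threshold $s_*$, the Armijo rule fails on the standard AVE only for exceptional data. For this we need an exact form of Theorem 3.1.

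**Lemma 3.4.** *Consider the standard AVE with $\sigma_{\min}(A)>1$. Let $x_{k+1}=x_k+\alpha_kd_k$ be an infinite sequence satisfying (9), with $\alpha_k\in(0,1]$ and $q_k(\alpha_k)\ge\sigma$. If it does not converge to $x^*$, then $\sum\alpha_k<\infty$ and it converges to some $\bar x$. Moreover, for all large $k$, the point $w=x_k+d_k$ is independent of $k$, $F$ is affine on the segment $[x_k,\bar x]$, and*

$$\bar x=x_k+t_kd_k,\qquad t_k:=1-\prod_{j\ge k}(1-\alpha_j).$$

*Proof.* The first claim follows as in Theorem 3.2. Choose $K$ such that $\alpha_k<1$ and $D_k\bar x=|\bar x|$ for $k\ge K$. Then $F$ is affine on $[x_k,\bar x]$. Put $v_k=x_k+d_k-\bar x$ and $y_k=(1-t_k)(x_k-\bar x)$. By (15),

$$Av_k=D_kv_k-F(\bar x),\qquad y_{k+1}-y_k=\tilde\alpha_kv_k,\qquad \tilde\alpha_k:=\alpha_k(1-t_{k+1})>0.$$

Let $\mathsf V$ be the variance with weights proportional to $\tilde\alpha_k$, $k\ge K$. If $\bar x_i\ne0$, the sign $\varepsilon_{ki}$ is constant. If $\bar x_i=0$, then

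$$\sum_{k\ge K}\tilde\alpha_kv_{ki}=-y_{Ki},\qquad \sum_{k\ge K}\tilde\alpha_k\varepsilon_{ki}v_{ki}\le\sum_{k\ge K}\big(|y_{k+1,i}|-|y_{ki}|\big)=-|y_{Ki}|.$$

In both cases the variance of $\varepsilon_{ki}v_{ki}$ is at most that of $v_{ki}$. Hence

$$\sigma_{\min}(A)^2\,\mathsf V(v)\le\mathsf V(Av)=\mathsf V(Dv)\le\mathsf V(v),$$

and $v_k$ is constant. The formula for $\bar x$ follows from $w-x_{k+1}=(1-\alpha_k)(w-x_k)$. □

**Theorem 3.5.** *Consider the standard AVE with $\sigma_{\min}(A)>1$. Fix any $x_0$, $\beta\in(0,1)$ and $\sigma\in(0,\frac12)$. For Lebesgue almost every $b$, Algorithm 3.1 with rule* (A) *stops at the solution after finitely many steps.*

*Proof.* Suppose that the algorithm does not stop. By the last step in the proof of Corollary 3.3, it does not converge to $x^*$, so Lemma 3.4 applies. There is an index $i$ with $\bar x_i=0\ne w_i$. Otherwise $F$ would be affine near $\bar x$ on the line through $\bar x$ and $w$, and $\alpha_k/\beta$ would be accepted for large $k$.

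*The step sizes leave gaps.* Put $C=(\|A\|+1)/(\sigma_{\min}(A)-1)$ and $\eta=1/(4C+4)$. For large $k$ and $0<\alpha\le(1+\eta)t_k$,

$$\frac{\|F(x_k+\alpha d_k)\|}{\|F(x_k)\|}\le1-\alpha+(C+1)(\alpha-t_k)_+\le1-\tfrac34\alpha .$$

Since $t_k\to0$, such steps pass the Armijo test. Thus, for all $k$ from some $K$ on,

$$\alpha_k<t_k<\frac{\alpha_k}{\beta(1+\eta)}. \tag{16}$$

Let $\mathcal C\subset(0,1)$ be the set of all numbers $t_0=1-\prod_{j\ge0}(1-\alpha_j)$, where $(\alpha_j)$ is a summable sequence in $\{\beta,\beta^2,\dots\}$ satisfying (16) for every $k\ge0$. Then $t_K\in\mathcal C$.

*The set $\mathcal C$ has measure zero.* By (16), $\alpha_k$ is the largest power of $\beta$ below $t_k$. Fix $t_0\in\mathcal C$ and $k$. The increasing affine map

$$\chi(\tau)=1-(1-\tau)\prod_{j<k}(1-\alpha_j)$$

sends $(0,t_k]$ onto an interval with right endpoint $t_0$, whose length tends to zero with $k$. Suppose $\tau\in(0,t_k]$ and $\chi(\tau)\in\mathcal C$, with associated sequences $\alpha_j',t_j'$. By induction, $t'_j\in(\alpha_j,t_j]$ and $\alpha'_j=\alpha_j$ for $j<k$, so $t_k'=\tau$. Then (16) for the primed sequences excludes $\tau\in[\alpha_k/(1+\eta),\alpha_k]$.

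This gap occupies at least the fraction $\beta\eta$ of $(0,t_k]$. So no point of $\mathcal C$ is a density point of its closure, and $\mathcal C$ is null by the Lebesgue density theorem.

*The exceptional $b$ form a null set.* There are countably many choices of $K$, $i$, $D_0,\dots,D_K$ and $\alpha_0,\dots,\alpha_{K-1}$. Fix one. By (15), $w=(A-D_K)^{-1}b$ and $x_K=\theta x_0+Bb$, where $B$ is a nonnegative combination of the matrices $(A-D_j)^{-1}$. The conditions $\bar x_i=0\ne w_i$ give

$$R(b):=\frac{x_{Ki}}{x_{Ki}-w_i}=t_K\in\mathcal C.$$

If the rational function $R$ is not constant, its gradient is nonzero almost everywhere, so $R^{-1}(\mathcal C)$ is null. If $R\equiv t\in\mathcal C$, then the $i$th row of $\bar B=(1-t)B+t(A-D_K)^{-1}$ vanishes. This is impossible. Indeed, each $(A-D_j)^{-1}A=(I-A^{-1}D_j)^{-1}$ has positive definite symmetric part, and hence so does $\bar BA$. □

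**Remark 1.** **(a):** For the standard AVE with $\sigma_{\min}(A)>1$, Lemma 3.4 gives convergence for every sufficient decrease rule in which each step with $\alpha_k<1$ passes a breakpoint of $\alpha\mapsto F(x_k+\alpha d_k)$. Stepping past a breakpoint is the device of Harker and Pang [11], see also [6].

**(b):** The proofs of Theorems 3.1 and 3.2 use only nonexpansiveness and the local form (4). Both hold at every point if $|\cdot|$ is replaced by $2\Pi_C-I$ for a box $C$, possibly unbounded. Here $\ell_i$ is the slack of an active bound and $\nu_i$ is the inward normal. So for every monotone $C^1$ mixed complementarity problem, rule (G) drives the residual to zero whenever the Newton directions exist and stay bounded.

## 4. Levenberg-Marquardt method.

Fix $p>1$. Let $\Phi_\rho(x)$ be obtained from $|x|$ by replacing each $|\lambda_i|$ with $(\rho^p+|\lambda_i|^p)^{1/p}$. Put $H_\rho(x)=Ax-\Phi_\rho(x)-b$ and $\Psi_\rho=\frac12\|H_\rho\|^2$. Then

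$$\|H_\rho(x)-H_{\rho'}(x)\|\le\sqrt r\,|\rho-\rho'|. \tag{17}$$

For $\rho>0$, the matrix $\Phi'_\rho(x)$ is symmetric. Its eigenvalues are derivatives and divided differences of the scalar smoothing function at the spectral values [5, 16], so $\|\Phi'_\rho(x)\|\le1$. The algorithm of [16] is as follows.

**Algorithm 4.1.** [Levenberg-Marquardt algorithm of [16]]

**Step 0:** *Choose $x_0$, $\rho_0>0$, $\beta,\varrho\in(0,1)$, $\gamma\in[1,2]$ and $\sigma\in(0,\frac12)$. Set $k:=0$.*

**Step 1:** *Let $H_k=H_{\rho_k}(x_k)$, and stop if $H_k=0$. Otherwise put $J_k=H'_{\rho_k}(x_k)$, $\mu_k=\|H_k\|^\gamma$ and $d_k=-(J_k^TJ_k+\mu_kI)^{-1}J_k^TH_k$.*

**Step 2:** *If $\|H_{\rho_k}(x_k+d_k)\|\le\varrho\|H_k\|$, put $\alpha_k=1$ and $\rho_{k+1}=\frac{\mu_k}{1+\mu_k}\rho_k$, and skip Step 3.*

**Step 3:** *Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with $\Psi_{\rho_k}(x_k+\alpha d_k)\le\Psi_{\rho_k}(x_k)+\sigma\alpha H_k^TJ_kd_k$. Put $\rho_{k+1}=\alpha_k\rho_k$.*

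**Step 4:** *Set $x_{k+1}:=x_k+\alpha_kd_k$ and $k:=k+1$, and return to Step 1.*

The LM direction satisfies

$$-H_k=J_kd_k+\mu_kJ_k^{-T}d_k. \tag{18}$$

The last term jumps across a kink, so the argument for (13) breaks down. The result is a zigzag of the kind found for the gradient method on nonsmooth convex functions by Wolfe [20] and by Asl and Overton [1]. Our construction adapts that mechanism.

**Theorem 4.1.** *Let $\mathcal K=\mathcal K^n$ with $n\ge2$, fix any $p,\beta,\varrho,\gamma,\sigma$ as above, and let*

$$1<s<\sqrt{\frac{2}{(1+\beta)(1-\sigma)}}.$$

*There exist a multiple $A$ of an orthogonal matrix with $\sigma_{\min}(A)\ge s$, a vector $b$, a nonempty open set $U$ and $\bar\rho>0$ with the following property. For all $x_0\in U$ and $\rho_0\in[0,\bar\rho]$, Algorithm 4.1 generates an infinite sequence converging to a point that does not solve (1).*

*Proof.* *The data.* Increase $s$, if necessary, so that $m:=1-(1-\sigma)s^2/2$ satisfies $\beta/(1+\beta)<m<\beta$. Then fix $\kappa>0$ with

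$$m+\kappa\le\beta(1-2\kappa),\qquad \beta(1-m+2\kappa)\le m-\kappa. \tag{19}$$

Let $u=(1,1,0,\dots,0)/\sqrt2$, $\nu=(1,-1,0,\dots,0)/\sqrt2$ and $y(x)=\lambda_1(x)/\sqrt2$. Near $u$, the only kink is $\{y=0\}$, and $\nabla y(u)=\nu$. The limits of $D(x)$ at $u$ from the two sides are $D_+=I$ and $D_-=I-2\nu\nu^T$.

Put $h=(s^2-1)^{-1/2}u+\nu$. For a small $\theta>0$, choose $A$ equal to $s$ times an orthogonal matrix, with

$$A^Th=\sqrt{s^2\|h\|^2-\theta^2}\;u+\theta\nu.$$

The vectors $v_\pm=(A-D_\pm)^Th$ satisfy $\nu^Tv_\pm=\theta\mp1$ and $\|v_\pm\|^2=s^2+O(\theta)$.

Let $b_0=Au-u+h$ and $b=\Lambda b_0$, with $\Lambda$ large. After dividing $x$ and $\rho$ by $\Lambda$, we may work with $b_0$, so that $F(u)=-h$, and with $\mu_k=\Lambda^\gamma\|H_k\|^\gamma$. Put $\bar\mu=\Lambda^\gamma\|h\|^\gamma$. We write a trial step as $\alpha d=tv$, where $t=\alpha/\bar\mu$ and $v=\bar\mu d$.

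*One iteration.* Let $\pm$ be the sign of $y=y(x)\ne0$. Below, $o(1)$ tends to zero, uniformly in $t\le1/\bar\mu$, as $\|x-u\|$, $\rho/|y|$ and $1/\Lambda$ tend to zero. We have $H_\rho(x)=-h+o(1)$ and $H_\rho'(x)=A-D_\pm+o(1)$, so $v=v_\pm+o(1)$. For $t\ge|y|$, formulas (4) and (17) give

$$H_\rho(x+tv)-H_\rho(x)=t\Big[(A-D_\pm)v_\pm-2\big(1\mp\theta-|y|/t\big)_+\nu+o(1)\Big].$$

Since $h^T\nu=1$, the test in Step 3 becomes

$$(1-\sigma)\|v_\pm\|^2-2\big(1\mp\theta-|y|/t\big)_++o(1)\ge0.$$

For $\theta=0$ and without the error term, this says $|y|/t\ge m$. We can therefore fix a small $\theta\le\kappa/2$, and then $\Lambda$ and $\epsilon>0$, such that the following hold whenever $\|x-u\|\le\epsilon$, $y\neq0$ and $\rho\le\epsilon|y|$:

1. $\|F(x)\|$ and $\|H_\rho(x)\|$ are at least $\|h\|/2$, $\|v\|\le2s$, and the test in Step 2 fails.
2. A trial step is rejected if $|y|/t\le m-\kappa$, and accepted if $m+\kappa\le|y|/t\le1$.
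3. $\pm y(x+tv)=|y|-t(1\mp\theta+\zeta)$ with $|\zeta|\le\theta/2$.

*Induction.* Write $y_k=y(x_k)$ and $t_k=\alpha_k/\bar\mu$. Suppose that $(x_k,\rho_k)$ is as above and $\bar\mu|y_k|\le m-\kappa$. Then the unit step is rejected, and property 2 and (19) give

$$m-\kappa<|y_k|/t_k\le1-2\kappa.$$

By property 3, $y_{k+1}$ has the opposite sign, and

$$\kappa t_k\le|y_{k+1}|\le(1-m+2\kappa)t_k\le(m-\kappa)t_k/\beta.$$

If $\alpha_k\le\kappa$, the lower bound gives $\rho_{k+1}\le\kappa\epsilon|y_k|\le\epsilon|y_{k+1}|$. The upper bound gives $\bar\mu|y_{k+1}|\le m-\kappa$. It also shows that all trials $t\ge t_k/\beta$ are rejected at $x_{k+1}$. So if $\alpha_0\le\kappa$, the hypotheses persist and $t_{k+1}\le t_k$, for as long as the iterates stay within $\epsilon$ of $u$.

If $y_k>0$ and $t_k=t_{k+1}=t$, property 3 gives $y_{k+2}\ge y_k+\theta t$. Since $|y_k|<t_k$ and the signs alternate, each value of $t$ is used at most $2/\theta+3$ times. Hence

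$$\sum_kt_k\le\frac{2/\theta+3}{1-\beta}\,t_0,\qquad t_0<\frac{|y_0|}{m-\kappa}.$$

Let $U$ be an open ball whose closure misses $\{y=0\}$. Take it so close to $u$ that $\bar\mu|y_0|\le\kappa(m-\kappa)$ on $U$, and that the last bound keeps all iterates within $\epsilon$ of $u$. Put $\bar\rho=\epsilon\inf_U|y|$. The induction then continues forever, and $x_k$ converges to a point where $\|F\|\ge\|h\|/2$. Multiplying $U$ and $\bar\rho$ by $\Lambda$ completes the proof. □

Theorem 4.1 contradicts [16, Theorem 3.2]. The proof given there treats the merit function as one fixed $C^1$ function, whereas $\Psi_{\rho_k}$ loses its smoothness as $\rho_k\to0$. The conclusion can be recovered under a stronger hypothesis.

**Theorem 4.2.** *Let $\mathcal K$ be any product of second-order cones, and let $\sigma_{\min}(A)>s_*(0,\sigma)$. Then every infinite sequence generated by Algorithm 4.1 converges to $x^*$.*

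*Proof.* Put $s=\sigma_{\min}(A)$ and $m_k=-H_k^TJ_kd_k=\|J_kd_k\|^2+\mu_k\|d_k\|^2$. Averaging the Jacobian along a trial step gives

$$H_{\rho_k}(x_k+\alpha d_k)=H_k+\alpha\tilde Jd_k,\qquad \tilde J=A-\tilde D,\quad\|\tilde D\|\le1.$$

Let $w=J_k^{-T}d_k$. By (18) and two applications of Lemma 2.3,

$$-H_k^T\tilde Jd_k=(J_kd_k)^T\tilde Jd_k+\mu_k(J_k^Tw)^T\tilde J^Tw\ge c(s)m_k.$$

Also $\|\tilde Jd_k\|\le\frac{s+1}{s-1}\|J_kd_k\|$, and $c(s)>\sigma$ by (8). So every $\alpha\le2(c(s)-\sigma)\big(\frac{s-1}{s+1}\big)^2$ passes the test in Step 3, and $\inf\alpha_k>0$.

By (17), $\|H_k\|+\sqrt r\rho_k$ is nonincreasing, so $\mu_k$ and $x_k$ are bounded. Since $m_k\ge\frac{(s-1)^2}{(s-1)^2+\mu_k}\|H_k\|^2$, there is $\vartheta<1$ with

$$\|H_{k+1}\|\le\vartheta\|H_k\|+\sqrt r(\rho_k-\rho_{k+1}).$$

Thus $H_k\to0$ and $\mu_k\to0$.

Suppose that $\lim\rho_k>0$. Then (18) and uniform continuity of the Jacobian give $\|H_{\rho_k}(x_k+d_k)\|=o(\|H_k\|)$. So Step 2 applies for all large $k$, and $\rho_{k+1}/\rho_k\to0$, a contradiction. Hence $\rho_k\to0$, $F(x_k)\to0$ and $x_k\to x^*$. □

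**Remark 2.** The bounds in Theorems 4.1 and 4.2 both tend to $\sqrt2$ as $\beta,\sigma\to0$. For the values $\beta=0.5$ and $\sigma=0.2$ used in [16], they are about $1.29$ and $1.63$. The Newton threshold $s_*(0.5,0.2)$ is about $1.21$.

## 5. Examples.

The first example shows that the threshold for rule (A) cannot be lowered when $s_*(\beta,\sigma)\le2$. This covers all parameters with $\beta\ge\frac14$ or $\sigma\le\frac13$.

**Example 5.1.** Let $\mathcal K=\mathbb R^2_+$ and $1<s<s_*(\beta,\sigma)\le2$. Put $D=\operatorname{diag}(1,-1)$ and $d=(\sqrt{1-s^2/4},\,s/2)$. The vector $Dd+(s^2-1)d$ has norm $s$, so it equals $Ad$ for some $A$ that is $s$ times an orthogonal matrix. Let $\bar x=(1,0)$, $w=\bar x+d$ and $b=(A-D)w$. For a large integer $K$, define

$$\alpha_k=\beta^{(k+K)^2},\qquad t_k=1-\prod_{j\ge k}(1-\alpha_j),\qquad x_k=w-\frac{d}{1-t_k}.$$

Then $D(x_k)=D$, $d_k=w-x_k$ and $x_{k+1}=x_k+\alpha_kd_k$. For $\alpha\in[0,1]$,

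$$-(1-t_k)F(x_k+\alpha d_k)=(1-\alpha)(s^2-1)d+(\alpha-t_k)_+\,(0,s).$$

As $\alpha_k<t_k$, the step $\alpha_k$ passes the Armijo test. For $\alpha_k/\beta\le\alpha\le1$, taking the inner product with $d$ gives

$$\frac{\|F(x_k+\alpha d_k)\|}{\|F(x_k)\|}\ge1-\alpha\Big[1-\big(1-c(s)\big)\big(1-\beta t_k/\alpha_k\big)\Big].$$

As $K\to\infty$, $t_k/\alpha_k\to1$ uniformly in $k$. So the bracket tends to $\beta+(1-\beta)c(s)$, which is less than $\sigma$ by (8). All these larger steps are therefore rejected. Thus rule (A) generates $x_k$, which converges to the non-solution $\bar x$.

The remaining two examples are spirals that satisfy rule (G). Let $\mathcal K$ have three equal blocks, and let $S(z^1,z^2,z^3)=(z^2,z^3,z^1)$. For $y$ with no zero spectral value, put

$$w=\tfrac12Sy-y,\qquad g=D(y)w,\qquad e=|y+w|-|y|-g.$$

Suppose that $A-D(y)$ is nonsingular and

$$AS=SA,\qquad Sb=b\ne0,\qquad Aw=g+b. \tag{20}$$

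At $x_k=t_kS^ky$ with $t_k>0$, we then have $x_k+d_k=S^kw$. The step $\alpha_k=t_k/(1+t_k)$ gives

$$x_{k+1}=\tfrac12\alpha_kS^{k+1}y,\qquad F(x_{k+1})=(1-\alpha_k)F(x_k)-\alpha_kS^ke.$$

Hence $x_k$ converges to $0$, which is not a solution, and

$$q_k(\alpha_k)=1-\frac{b^Te}{\|b\|^2}+O(t_k). \tag{21}$$

**Example 5.2.** *The apex alternative in Theorem 3.2 occurs.* Let $\mathcal K=(\mathcal K^3)^3$ and

$$y=\big((30+\epsilon,30,0),\ \epsilon(1-\epsilon,0,1),\ (-2,4,0)\big).$$

By (3), as $\epsilon\downarrow0$,

$$\begin{aligned}
w&\to\big((-30,-30,0),\ (-1,2,0),\ (17,11,0)\big),\\
g&\to\big((-30,-30,0),\ (0,2,-1),\ (11,17,0)\big),\\
e&\to\big(0,\ (2,-3,1),\ 0\big).
\end{aligned}$$

Write $z=z^\parallel+z^\perp$, where $z^\parallel$ is the projection onto the fixed space of $S$, so that $3\|z^\parallel\|^2=\|z^1+z^2+z^3\|^2$. Take $b=2e^\parallel$. In the limit, $\|g\|=\|w\|$ and

$$3\|w^\parallel\|^2=485,\qquad 3\|g^\parallel\|^2=483,\qquad 3\|g^\parallel+b\|^2=515.$$

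So for small $\epsilon>0$ we have $\|g^\parallel+b\|>\|w^\parallel\|>0$ and $\|g^\perp\|>\|w^\perp\|>0$.

On the fixed space, let $A$ be a multiple of an orthogonal map sending $w^\parallel$ to $g^\parallel+b$. The orthogonal complement can be identified with $\mathbb C^3$, with $S$ acting as $e^{2\pi i/3}$. There, let $A$ be a multiple of a unitary map sending $w^\perp$ to $g^\perp$.

Then $\sigma_{\min}(A)>1$, (20) holds, and (21) gives $q_k(\alpha_k)=\frac12+O(t_k)$. For every $\sigma<\frac12$ and small $t_0$, all steps satisfy rule (G).

**Example 5.3.** *Unique solvability cannot replace $\sigma_{\min}(A)>1$ in Corollary 3.3(a).* Let $\mathcal K=\mathbb R^3_+$, $M=(I+5S^T)/7$ and

$$A=(I+M)(I-M)^{-1}=\tfrac1{13}(59I+60S^T+50S).$$

The AVE is equivalent to a linear complementarity problem with matrix $M$. All principal minors of $M$ are positive, so the AVE is uniquely solvable for every right-hand side, and $A-D$ is nonsingular for every sign matrix $D$.

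Take $y=(18,-20,2)$ and $b=(14,14,14)$. Then $w=(-28,21,7)$, $g=(-28,-21,7)$, $e=(20,2,0)$ and $Aw=(-14,-7,21)=g+b$. By (21), $q_k(\alpha_k)=\frac{10}{21}+O(t_k)$. For $\sigma<\frac{10}{21}$ and small $t_0$, all steps satisfy rule (G).

We have not determined the exact threshold for the LM method at fixed $\beta$ and $\sigma$. We also do not know whether the restriction on $x_0$ in Corollary 3.3(c) is necessary.

## REFERENCES

[1] A. Asl and M. L. Overton, Analysis of the gradient method with an Armijo-Wolfe line search on a class of non-smooth convex functions, *Optimization Methods and Software*, **35** (2020), 223–242.

[2] J. Y. Bello Cruz, O. P. Ferreira and L. F. Prudente, On the global convergence of the inexact semi-smooth Newton method for absolute value equation, *Computational Optimization and Applications*, **65** (2016), 93–108.

[3] I. Ben Gharbia and J. Ch. Gilbert, Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix, *Mathematical Programming*, **134** (2012), 349–364.

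[4] L. Caccetta, B. Qu and G.-L. Zhou, A globally and quadratically convergent method for absolute value equations, *Computational Optimization and Applications*, **48** (2011), 45–58.

[5] J.-S. Chen, X. Chen and P. Tseng, Analysis of nonsmooth vector-valued functions associated with second-order cones, *Mathematical Programming*, **101** (2004), 95–117.

[6] J.-P. Dussault, M. Frappier and J. Ch. Gilbert, A lower bound on the iterative complexity of the Harker and Pang globalization technique of the Newton-min algorithm for solving the linear complementarity problem, *EURO Journal on Computational Optimization*, **7** (2019), 359–380.

[7] J.-P. Dussault, M. Frappier and J. Ch. Gilbert, Polyhedral Newton-min algorithms for complementarity problems, *Mathematical Programming*, (2025).

[8] C.-H. Guo, Comments on finite termination of the generalized Newton method for absolute value equations, arXiv:2401.12407.

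[9] S.-P. Han, J.-S. Pang and N. Rangaraj, Globally convergent Newton methods for nonsmooth equations, *Mathematics of Operations Research*, **17** (1992), 586–607.

[10] E. Hans and T. Raasch, Global convergence of damped semismooth Newton methods for $\ell_1$ Tikhonov regularization, *Inverse Problems*, **31** (2015), 025005.

[11] P. T. Harker and J.-S. Pang, A damped-Newton method for the linear complementarity problem, in *Computational Solution of Nonlinear Systems of Equations*, Lectures in Applied Mathematics 26, AMS, (1990), 265–284.

[12] M. Hladík, H. Moosaei, F. Hashemi, S. Ketabchi and P. M. Pardalos, An overview of absolute value equations: from theory to solution methods and challenges, arXiv:2404.06319.

[13] J. Iqbal, A. Iqbal and M. Arif, Levenberg-Marquardt method for solving systems of absolute value equations, *Journal of Computational and Applied Mathematics*, **282** (2015), 134–138.

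[14] O. L. Mangasarian, A generalized Newton method for absolute value equations, *Optimization Letters*, **3** (2009), 101–108.

[15] X.-H. Miao, J.-T. Yang, B. Saheya and J.-S. Chen, A smoothing Newton method for absolute value equation associated with second-order cone, *Applied Numerical Mathematics*, **120** (2017), 82–96.

[16] X.-H. Miao, K. Yao, C.-Y. Yang and J.-S. Chen, Levenberg-Marquardt method for absolute value equation associated with second-order cone, *Numerical Algebra, Control and Optimization*, **12** (2022), 47–61.

[17] J.-S. Pang, Newton's method for B-differentiable equations, *Mathematics of Operations Research*, **15** (1990), 311–341.

[18] L. Qi, Convergence analysis of some algorithms for solving nonsmooth equations, *Mathematics of Operations Research*, **18** (1993), 227–244.

[19] D. Ralph, Global convergence of damped Newton's method for nonsmooth equations via the path search, *Mathematics of Operations Research*, **19** (1994), 352–389.

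[20] P. Wolfe, A method of conjugate subgradients for minimizing nondifferentiable functions, *Mathematical Programming Study*, **3** (1975), 145–173.
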